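# Convex Programming in Pay-Per-Reward Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay-per-reward bandit, pulling an arm costs its mean. We show that the cost of solving a convex program whose data are the unknown means is governed by its numbers of variables and constraints. Neither the number of arms nor their total reward plays any role. A mean-weighted sum of non-negative concave functions, over any bounded convex set in $\mathbb R^d$, can be maximized to relative error $\epsilon$ with probability $1-\delta$ at expected cost $O(d\log(1/\delta)/\epsilon^2)$. This bound has no other parameter, and it is optimal. A system of $m$ unknown convex constraints with relative margin $\epsilon$ can be solved at expected cost $\tilde O((d+m)/\epsilon^2)$, which is optimal up to logarithmic factors.

## 1 Introduction

A retailer is planning an ad campaign and must split its budget among $d$ keywords. The split determines, with diminishing returns, how often the ad is shown on each of millions of search queries. Every query has an unknown click rate. The retailer wants as many clicks as possible, perhaps subject to spending caps and coverage targets that depend on the same rates. Before committing, it can display the ad on queries of its choice, and it is billed for each click. How many clicks must it buy in order to choose a good split?

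Each query is an arm in the *pay-per-reward* (PPR) model of Sabato [1], in which a pull costs the mean of the pulled arm. Sabato showed that an $\epsilon$-best arm can be found at cost $O(W\log(1/\delta)/\epsilon^2)$, where $W$ is the sum of the means, however many arms there are. This raises the question of which decisions can be made at a cost that ignores the number of arms. Our retailer cannot proceed by eliminating arms, since the value of a split depends on all of them at once.

*Our contribution.* We show that the number of arms can be ignored throughout convex programming, and that $W$ can be ignored as well. For concave objectives in $d$ variables, the worst-case cost is $\Theta(d\log(1/\delta)/\epsilon^2)$. No Lipschitz constant, range or condition number enters this bound. Thus the rate of median elimination [2] extends from linear functions on the simplex to concave functions on every convex body.

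For $m$ unknown constraints, each comparing a concave gain with a convex loss, the cost is $\tilde O((d+m)/\epsilon^2)$. A condition number appears only inside logarithms. In particular, a linear program with $md$ unknown coefficients can be solved at a cost nearly linear in $m+d$.

Both algorithms maintain a convex body and pull arms in proportion to their contribution within it. A click tilts the boundary of the body slightly. The volume shrinks at a rate of order $\epsilon^2$ per click, while good decisions resist being cut away. We never estimate a whole gradient, which would cost another factor of $d$.

There are three difficulties. A convex loss can be arbitrarily steep, so we need a soft version of Grünbaum's inequality. A fixed step size loses a factor of $\log(1/\epsilon)$, which we avoid by lowering the step size at suitable random times. Finally, the scale of each constraint is unknown and changes during the run, so each constraint regulates its own sampling rate.

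**Paper structure** Section 2 defines the model and the geometric tools. Section 3 states the results, Section 4 gives the algorithms, and Section 5 analyzes them. Section 6 concludes. The appendices contain the proofs of the geometric lemma, the confidence amplification and the lower bounds.

### 1.1 Related work

With unit costs, identifying an $\epsilon$-best arm among $K$ takes $\Theta(K\log(1/\delta)/\epsilon^2)$ pulls [2, 3]. The instance-wise complexity of best-arm identification was recently determined in [4, 5]. Arm-dependent costs are studied in [6, 7], and noisy matrix games with unit costs in [8]. The bounds in these works depend on the number of arms or on a sum over the arms.

The closest precursor of our result on concave objectives is Nesterov's barrier subgradient method [9]. It maximizes a non-negative concave function to relative accuracy $\epsilon$ using $\tilde O(\nu/\epsilon^2)$ exact supergradients, where $\nu$ is a barrier parameter, which can always be taken to be $O(d)$. One click gives an unbiased supergradient of the logarithm of our objective, so [9] suggests our bound up to logarithmic factors. It does not treat sampled convex losses or unknown constraints. For linear functions, our potential is the log-Laplace transform underlying the entropic barrier [10]. We also draw on center-of-gravity methods [11], continuous exponential weights [12] and annealing [13].

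Our constrained algorithm couples a primal process with a dual one, an idea of Grigoriadis and Khachiyan [14]. Koufogiannakis and Young [15] combined this with sampling matrix entries in proportion to their size. They solve explicitly given pure packing or covering programs with $\tilde O((m+d)/\epsilon^2)$ sampled updates. See [16] for recent bounds on such programs with exact matrix-vector products. Our constraints are unknown, have terms of both signs, and need not be linear. Halving a sampling rate as a count grows goes back to Morris [17], and our sampling primitive is the Bernoulli race of [18]. Finally, a small sample that approximates a convex loss everywhere need not exist, even for logistic regression [19].

## 2 Setting and Preliminaries

Write $[n]:=\{1,\dots,n\}$. There are $K$ arms, where $K$ is finite but arbitrary. A pull of arm $k$ returns an independent reward in $[0,1]$ with unknown mean $w_k$, and costs $w_k$.

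The decision set $\mathcal X\subseteq\mathbb R^d$ is known, non-empty, bounded, open and convex. For a closed set, use its relative interior. A *gain* is a function $F=\sum_k w_kf_k$, where the $f_k:\mathcal X\to[0,\infty)$ are known and concave. A *loss* is a function $G=\sum_k w_kg_k$, where the $g_k:\mathcal X\to[0,\infty)$ are known and convex. Known terms, such as constants, are attached to a simulated arm of mean 1. A non-negative concave function on $\mathcal X$ is bounded, and is either identically zero or positive everywhere.

We study two tasks. The first is to maximize a gain $F\not\equiv0$. In the second, we are given gains $F_i=\sum_kw_kf_{ik}$ and losses $G_i=\sum_kw_kg_{ik}$ for $i\in[m]$. We seek a *feasible* point, meaning an $x$ with $F_i(x)>G_i(x)$ for all $i$. For this task we assume a margin, with known $\epsilon\in(0,1)$ and $\kappa\ge2$.

**Assumption 2.1.** *For some $x^*\in\mathcal X$, the inequalities $F_i>(1+\epsilon)G_i$, $i\in[m]$, hold throughout $\mathcal X':=(1-\frac1\kappa)x^*+\frac1\kappa\mathcal X$.*

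The number $\kappa$ plays the role of the ratio of radii in the ellipsoid method.

**Clicks.** To *expose* the arms at rates $\lambda_1,\dots,\lambda_K\ge0$, we simulate independent Poisson clocks with these rates, and pull arm $k$ whenever its clock ticks. A pull with reward $r$ is declared a *click* with probability $r$. The clicks of arm $k$ then form a Poisson process of rate $\lambda_kw_k$, so the first click comes from $k$ with probability proportional to $\lambda_kw_k$. Several exposures can run side by side, using separate pulls. The probability that a pull clicks equals its cost. Therefore, *the expected cost of our algorithms equals their expected number of clicks*.

**Gauges.** Let $D:=d+1$ and $\mathcal C:=\{(h,hx):h>0,\ x\in\mathcal X\}\subseteq\mathbb R^D$, and write $\pi(h,hx):=x$. We extend every function $\phi$ on $\mathcal X$ to the cone $\mathcal C$ by $\phi(h,hx):=h\phi(x)$. This preserves convexity and concavity. The extension of the constant 1 is denoted $\ell$. The average of $\phi$ over $\mathcal X$ is denoted $\overline\phi$.

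A *gauge* is a convex function $S:\mathcal X\to\mathbb R$ with $\int_{\mathcal C}e^{-S}<\infty$. Integrating over $h$ shows that a gauge is positive almost everywhere, hence non-negative everywhere, and that $\int_{\mathcal C}e^{-S}=d!\int_{\mathcal X}S^{-D}$. Let $\langle\cdot\rangle_S$ denote expectation under the log-concave density proportional to $e^{-S}$ on $\mathcal C$, and let $c_S\in\mathcal C$ be the mean of this density. Define the potential $\Phi(S):=\ln\overline{S^{-D}}$. It satisfies
$$\Phi(\ell)=0,\qquad\Phi(S+\phi)-\Phi(S)=\ln\langle e^{-\phi}\rangle_S.\tag{1}$$
The following lemma is proved in Appendix A. Part (b) is the soft Grünbaum inequality.

**Lemma 2.2.** *Let $S$ be a gauge, and let $c:=c_S$.*

*(a) Let $f\ge0$ be concave and not identically zero, and let $U:=f/\langle f\rangle_S$. Then $\ln\langle e^{sU}\rangle_S\le s+s^2$ for $|s|\le\frac12$. Moreover, $f/f(c)\le U\le S$.*

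*(b) If $g\ge0$ is convex and $g(c)>0$, then $\ln\langle e^{-sg/g(c)}\rangle_S\le-s+3s^2$ for $s\ge0$.*

*(c) $\langle S\rangle_S=D$. Every gauge $S'$ with $\langle S'\rangle_S<\infty$ satisfies $\Phi(S)-\Phi(S')\le D\ln(\langle S'\rangle_S/D)$.*

## 3 Main results

Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$, and all implied constants are universal.

**Theorem 3.1.** *There is an algorithm that, for any gain $F\not\equiv0$, returns with probability at least $1-\delta$ a point $x$ with $F(x)\ge(1-\epsilon)\sup_{\mathcal X}F$. Its expected cost is*
$$O\left(\frac{d\log(1/\delta)}{\epsilon^2}\right).$$

**Theorem 3.2.** *There is an algorithm that, under Assumption 2.1, returns a feasible point with probability at least $1-\delta$. Its expected cost is*
$$O\left(\frac{d\log\kappa+m\log^2(md\kappa/\epsilon)+m\log(1/\delta)}{\epsilon^2}\right).$$

The first bound is tight, and the second is tight up to its logarithms. This is proved in Appendix C.

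**Theorem 3.3.** *Let $\epsilon\le\frac1{16}$, $\delta\le\frac1{10}$, $d\ge1$ and $m\ge2$. Every algorithm with the success guarantee of Theorem 3.1 has worst-case expected cost $\Omega(d\log(1/\delta)/\epsilon^2)$. Every algorithm with the success guarantee of Theorem 3.2 has worst-case expected cost $\Omega((d+m\log(1/\delta))/\epsilon^2)$, even for $\kappa=6$.*

Here are some special cases.

- **Best arm.** On the simplex with $f_k(x)=x_k$, Theorem 3.1 finds a near-optimal mixture of arms at the rate of median elimination, for relative error. Suppose that $W$ and $w^*:=\max_kw_k>\epsilon$ are known up to constant factors. The first $O(W/w^*)$ clicks of a uniform exposure include the best arm with constant probability. Keeping only the arms that clicked gives additive error $\epsilon$ at cost $O(Ww^*/\epsilon^2)$. For constant $\delta$, this is within the bound of [1].
- **Linear programs.** Let $\mathcal X$ lie in the positive orthant, and consider the system $Ax>Bx$, in which every entry of $A$ and $B$ is the mean of a separate arm. There are $2md$ arms, and the cost is $\tilde O((m+d)/\epsilon^2)$.
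- **Max-min objectives.** Suppose that some point has $\min_iF_i\ge(1+3\epsilon)\alpha$, for a given level $\alpha>0$. By concavity, Assumption 2.1 holds with $G_i\equiv\alpha$ and $\kappa=2/\epsilon$. Thus a point with $\min_iF_i>\alpha$ is found at a cost that involves no condition number.
- **Convex losses.** Suppose that $G\le M\alpha$ on $\mathcal X$, where $M\ge1$, and that some point has $G\le\alpha/(1+3\epsilon)$. By convexity, Assumption 2.1 holds with $F\equiv\alpha$ and $\kappa=4M/\epsilon$. Thus $\tilde O(d/\epsilon^2)$ clicks give a point with $G<\alpha$, for the hinge, logistic or any other non-negative convex loss.

No such bounds hold with unit costs. If only one arm has a non-zero mean, finding it takes $\Omega(K)$ pulls, and this can be necessary even for $d=1$.

## 4 The **PPR-Max** and **PPR-Feas** algorithms

Up to an additive constant, $\Phi(S)$ is the log-volume of the convex set $\{\xi\in\mathcal C:S(\xi)\le1\}$. Subtracting a sampled gain from $S$ enlarges this set in the directions that the gain favors. Adding a loss shrinks it. Both operations preserve convexity.

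---
**Algorithm 1** PPR-Max

**Input:** $\epsilon\in(0,1)$, $\mathcal X$, $(f_k)$

1. $S\leftarrow\ell$, $J\leftarrow\lceil\log_2(16/\epsilon)\rceil$.
2. **for** phase $j=5,\dots,J$, with $\eta\leftarrow2^{-j}$, **repeat** lines 3–5:
3. &emsp; $b\leftarrow\langle\ell\rangle_S$. With probability $\eta^3/(\eta^3+b)$, end the phase.
4. &emsp; Expose the arms at rates $\langle f_k\rangle_S$ until the first click. Let $k$ be its arm.
5. &emsp; $S\leftarrow S-\eta f_k/\langle f_k\rangle_S+\eta(1+6\eta)\ell/b$.
6. **return** $\pi(c_S)$.
---

In PPR-Max, the last term of line 5 slightly overcompensates for the sampled gain, so the volume falls at every step. The coin in line 3 makes the final gauge of a phase a random iterate of that phase. Such an iterate is a good enough starting point for the next phase to take only $O(d/\eta^2)$ steps.

---
**Algorithm 2** PPR-Feas

**Input:** $\epsilon,\kappa$, $\mathcal X$, $(f_{ik})$, $(g_{ik})$; a universal constant $C_L$

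1. $\eta\leftarrow1/\lceil30/\epsilon\rceil$, $L\leftarrow\lceil C_L\ln(mD\kappa/\eta)\rceil$, $Q\leftarrow7L/\eta^2$, $\beta\leftarrow e^{5\eta}$, $\gamma\leftarrow e^{16\eta}$.
2. For each $i$, expose the arms at rates $\overline{f_{ik}}$ until the first click. Let $\omega_i$ be the reciprocal of the waiting time.
3. $S\leftarrow\ell$. For each $i$, set $u_i\leftarrow0$ and $n_i\leftarrow0$. Reset the time to 0.
4. At all times, let $c:=c_S$, $r_i:=\omega_i2^{\lfloor n_i/Q\rfloor}$, $z_i:=\eta e^{\eta u_i}$ and $y_i:=z_i/r_i$. For every $i$, run the four exposures below, updating all rates after each click.

| Type | Rate of arm $k$ | Update when arm $k$ clicks |
|---|---|---|
| gain | $y_if_{ik}(c)$ | $S\leftarrow S-\eta f_{ik}/f_{ik}(c)+\eta^2\ell/D$ |
| loss | $\gamma y_ig_{ik}(c)$ | $S\leftarrow S+\eta g_{ik}/g_{ik}(c)$ |
| credit | $f_{ik}(c)/r_i$ | $u_i\leftarrow\max(u_i-1,0)$, $n_i\leftarrow n_i+1$ |
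| debit | $\beta g_{ik}(c)/r_i$ | $u_i\leftarrow u_i+1$ |

5. As soon as some $u_i=L/\eta$ or some $n_i=QL$, **abort**.
6. Otherwise, at the first time $\tau$ at which all $n_i\ge Q$, **return** $\pi\left(\int_0^\tau c\,dt\right)$.
---

In PPR-Feas, the counter $u_i$ rises when constraint $i$ appears violated, which increases its weight $y_i$. An *epoch* of constraint $i$ is a period during which $r_i$ is constant. Each new epoch halves the rate at which the constraint is sampled, so a constraint with large values cannot absorb the budget.

**Computation.** We charge only for pulls, and assume that the integrals $\langle\cdot\rangle_S$ are computed exactly. They involve only known functions.

## 5 Analysis

We prove guarantees for a single run of each algorithm, in Theorems 5.3 and 5.7. Appendix B derives Theorems 3.1 and 3.2 from them by repetition.

### 5.1 Concave objectives

Let $v:=\sup_{\mathcal X}F$. For a gauge $S$, define
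$$b(S):=\langle\ell\rangle_S,\qquad\Delta(S):=1-\frac{\langle F\rangle_S}{v\,b(S)}\in[0,1).$$
By Jensen's inequality, $F(\pi(c_S))=F(c_S)/b(S)\ge(1-\Delta(S))v$.

A *step* is an execution of lines 4–5 of PPR-Max. Within a phase, let $n$ be the number of steps and let $S_t$ be the gauge after $t$ steps. Write $b_t:=b(S_t)$ and $\Delta_t:=\Delta(S_t)$. The next two lemmas are proved after Theorem 5.3.

**Lemma 5.1.** *Conditioned on the initial gauge $S_0$ of a phase,*
$$\eta^2\,\mathbb E[n]\le D\ln\Big(1+\frac{b_0}{\eta D}\Big)+D\ln\Big(7+\frac{\Delta_0}{\eta}\Big),\qquad\mathbb E[b_n]=\eta^3\,\mathbb E[n].$$

**Lemma 5.2.** *The gauge $S$ at the end of phase $j$ satisfies $\mathbb E[\Delta(S)]\le16\cdot2^{-j}$.*

**Theorem 5.3.** *PPR-Max returns $x$ with $\mathbb E[F(x)]\ge(1-\epsilon)v$, at expected cost $O(d/\epsilon^2)$.*

*Proof.* The accuracy follows from Lemma 5.2 with $j=J$.

For the cost, we claim that every phase starts with $\mathbb E[\Delta_0]\le32\eta$ and $\mathbb E[b_0]\le32\eta D$. In the first phase this holds because $\eta=1/32$ and $b_0=D$. If it holds for a phase, then Lemma 5.1 and Jensen's inequality give
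$$\eta^2\,\mathbb E[n]\le D\ln(33\cdot39)\le8D.$$
Hence $\mathbb E[b_n]\le8\eta D$. Also $\mathbb E[\Delta_n]\le16\eta$ by Lemma 5.2. The next phase has step size $\eta/2$, so the claim holds for it too. Each step uses one click, so the expected cost is at most $8D\sum_{j=5}^J4^j=O(d/\epsilon^2)$. $\square$

*Proof of Lemma 5.1.* We first record three properties of a phase.

First, let $\eta':=\eta(1+6\eta)$. Since $\eta\le1/32$, we have $2\eta'^2\le3\eta^2$. By Eq. (1), the Cauchy–Schwarz inequality, and Lemma 2.2(a) applied to $f_k$ and to $\ell$,
$$\Phi(S_{t+1})-\Phi(S_t)\le\tfrac12(2\eta+4\eta^2)+\tfrac12(-2\eta'+4\eta'^2)\le-\eta^2.\tag{2}$$
In particular, $S_{t+1}$ is again a gauge.

Second, line 4 selects $k$ with probability $w_k\langle f_k\rangle_{S_t}/\langle F\rangle_{S_t}$. Given the past, and given that a step is taken, the expected increment of the gauge is therefore the function
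$$\frac{\eta}{b_t}\Big((1+6\eta)\ell-\frac{F}{v(1-\Delta_t)}\Big).\tag{3}$$

Third, the odds of ending the phase rather than taking a step are $\eta^3/b_t$. Summing over $t$, every function $\psi\ge0$ of the gauge satisfies
$$\mathbb E\big[\psi(S_n)\,\mathbb I[n<\infty]\big]=\eta^3\,\mathbb E\sum_{t<n}\frac{\psi(S_t)}{b_t}.\tag{4}$$
In particular, $\mathbb E\sum_{t<n}1/b_t\le\eta^{-3}$.

Now fix an integer $T$ and let $n':=\min(n,T)$. Only finitely many gauges are reachable in $T$ steps, so the expectations below are finite. By Eq. (2) and Lemma 2.2(c),
$$\eta^2n'\le D\ln(\langle S_{n'}\rangle_{S_0}/D).$$
Applying $\langle\cdot\rangle_{S_0}$ to Eq. (3) gives at most $\eta b_0(6\eta+\Delta_0)/b_t$, because $\Delta_t\ge0$. Thus $\mathbb E\langle S_{n'}\rangle_{S_0}\le D+b_0(6\eta+\Delta_0)/\eta^2$. By Jensen's inequality,
$$\eta^2\,\mathbb E[n']\le D\ln\Big(1+\frac{b_0}{\eta D}\Big(6+\frac{\Delta_0}\eta\Big)\Big).$$
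Let $T\to\infty$ and use $\ln(1+pq)\le\ln(1+p)+\ln(1+q)$. This proves the first claim, and shows that $n<\infty$ almost surely. The second claim is Eq. (4) with $\psi=b$. $\square$

*Proof of Lemma 5.2.* Fix $x^\circ\in\mathcal X$ with $F(x^\circ)\ge(1-2^{-J})v$. In every phase,
$$\frac{F(x^\circ)}{v(1-\Delta_t)}\ge(1-\eta)(1+\Delta_t)\ge1+\Delta_t-2\eta.$$
So the value of Eq. (3) at $x^\circ$ is at most $\eta(8\eta-\Delta_t)/b_t$. With $n'$ as above, and conditioned on $S_0$,
$$\mathbb E[S_{n'}(x^\circ)]+\eta\,\mathbb E\sum_{t<n'}\frac{\Delta_t}{b_t}\le S_0(x^\circ)+\frac8\eta.$$
Gauges are non-negative. Letting $T\to\infty$, Fatou's lemma and Eq. (4) give
$$\mathbb E[S_n(x^\circ)]+\eta^{-2}\,\mathbb E[\Delta_n]\le S_0(x^\circ)+8/\eta.$$
Chain these inequalities over phases $5,\dots,j$, starting from $\ell(x^\circ)=1$. The gauge $S$ at the end of phase $j$ satisfies $4^j\,\mathbb E[\Delta(S)]\le1+8\sum_{i=5}^j2^i\le16\cdot2^j$. $\square$

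### 5.2 Unknown constraints

In this section Assumption 2.1 holds. Given $\omega_1,\dots,\omega_m$, the state $(S,(u_i),(n_i))$ of PPR-Feas is a continuous-time jump chain. Let $\tau$ be its lifetime. For a function $\Psi$ of the state, the *drift* $\mathcal L\Psi$ is the sum, over all possible jumps, of the rate of the jump times the resulting change in $\Psi$. If $\Psi\ge0$ has initial value $\Psi_0$, and $\mathcal L\Psi\le-q\le0$, then
$$\mathbb E\int_0^\tau q\,dt\le\Psi_0,\qquad\mathbb P[\sup\Psi\ge a]\le\Psi_0/a.\tag{5}$$
Indeed, only finitely many states are reachable in $N$ jumps. Apply Dynkin's formula and the maximal inequality for non-negative supermartingales up to the $N$-th jump, and let $N\to\infty$.

Let $V$ be the average of $S$ over $\mathcal X'$. It is finite, since every $g_{ik}$ with $w_k>0$ is bounded on $\mathcal X'$. Define
$$R:=\sum_i\big(z_i+\eta^2(QL-n_i)\big),\qquad\Psi:=\Phi(S)+d\ln\kappa+DV+(1+5\eta)R.$$
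The initial value satisfies $\Psi_0\le d\ln\kappa+D+10mL^2$. Let $\mathsf F:=\sum_iy_iF_i(c)$ and $\mathsf G:=\sum_iy_iG_i(c)$. Gain clicks occur at total rate $\mathsf F$, and loss clicks at total rate $\gamma\mathsf G$.

We use three lemmas, which are proved after Theorem 5.7. The last two require $C_L$ to be sufficiently large.

**Lemma 5.4.** *In every reachable state, $\Psi\ge\sum_iz_i$. Before termination,*
$$\mathcal L\Psi\le-\eta^2(\mathsf F+\gamma\mathsf G)-\frac{D\eta^2}{\kappa}\sum_iy_i\overline{F_i}.$$

**Lemma 5.5.** *PPR-Feas aborts with probability at most $0.04$.*

**Lemma 5.6.** *The probability that PPR-Feas returns a point $x$ with $F_i(x)\le e^\eta G_i(x)$ for some $i$ is at most $0.01$.*

**Theorem 5.7.** *PPR-Feas terminates almost surely, at expected cost $O((d\log\kappa+mL^2)/\epsilon^2)$. With probability at least $0.95$, it returns $x$ such that $F_i(x)>e^\eta G_i(x)$ for all $i$.*

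*Proof.* By Lemma 5.4 and Eq. (5), the expected number of gain and loss clicks is at most $\Psi_0/\eta^2$. Each constraint uses one click in line 2, at most $QL$ credit clicks, and at most $QL+L/\eta$ debit clicks. This proves the cost bound, and shows that the number of jumps is almost surely finite. Credit clicks have a positive rate in every non-terminal state, so the run terminates. The last claim follows from Lemmas 5.5 and 5.6. $\square$

*Proof of Lemma 5.4.* The set $\mathcal X'$ occupies a $\kappa^{-d}$ fraction of $\mathcal X$. By Jensen's inequality,
$$\Phi(S)\ge-d\ln\kappa-D\ln V\ge-d\ln\kappa-DV.$$
This proves the first claim. We now bound the drift of each part of $\Psi$.

By Eq. (1) and Lemma 2.2(a), a gain click increases $\Phi$ by at most $\eta+\eta^2$. By Lemma 2.2(b), a loss click decreases it by at least $\eta-3\eta^2$. Thus $S$ remains a gauge, and
$$\mathcal L\Phi\le(\eta+\eta^2)\mathsf F-\gamma(\eta-3\eta^2)\mathsf G.$$

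A debit click of constraint $i$ increases $R$ by at most $(\eta+\eta^2)z_i$. A credit click decreases $R$ by at least $(\eta-\eta^2)z_i$. This includes the case $u_i=0$, in which the decrease is $\eta^2=\eta z_i$. Hence
$$\mathcal LR\le\beta(\eta+\eta^2)\mathsf G-(\eta-\eta^2)\mathsf F.$$

For $x\in\mathcal X'$, the drift of $S(x)$ is at most
$$-\eta\sum_iy_i\big(F_i(x)-\gamma G_i(x)\big)+\eta^2\mathsf F/D.$$
Here we used that every non-zero $f_{ik}$ is positive at $c$. Terms with $g_{ik}(c)=0$ are not exposed, which only lowers the drift. Since $\eta\le\epsilon/30$, we have $\gamma/(1-\eta)\le e^{18\eta}\le1+\epsilon$. Therefore $F_i-\gamma G_i\ge\eta F_i$ on $\mathcal X'$. By concavity and non-negativity, the average of $F_i$ over $\mathcal X'$ is at least $\overline{F_i}/\kappa$. Thus
$$\mathcal L(DV)\le-\frac{D\eta^2}\kappa\sum_iy_i\overline{F_i}+\eta^2\mathsf F.$$

Add the three bounds, giving $R$ the weight $1+5\eta$. The coefficient of $\mathsf F$ is
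$$\eta+2\eta^2-(1+5\eta)(\eta-\eta^2)=-2\eta^2+5\eta^3\le-\eta^2.$$
The coefficient of $\mathsf G$ is at most $\eta\big(e^{11\eta}-\gamma(1-4\eta)\big)-\gamma\eta^2$. This is at most $-\gamma\eta^2$, since $e^{5\eta}(1-4\eta)\ge1$ for $\eta\le1/20$. $\square$

*Proof of Lemma 5.5.* Each $\overline{F_i}/\omega_i$ is a standard exponential variable. With probability at least $0.98$, all of them lie in $[1/(100m),100m]$. Condition on such values of the $\omega_i$.

If some $u_i$ reaches $L/\eta$, then $\Psi\ge\eta e^L$. By Eq. (5), this has probability at most $\Psi_0/(\eta e^L)$.

For the other way of aborting, we first bound the lifetime. Before termination, some constraint has $r_i=\omega_i$, and so $y_i\overline{F_i}\ge\eta/(100m)$. By Lemma 5.4 and Eq. (5),
$$\mathbb E[\tau]\le100m\kappa\Psi_0/(D\eta^3).$$

Next we bound the click rates. By Lemma 2.2(a), a gain click replaces $S$ by a gauge that is at least $(1-\eta)S+\eta^2\ell/D$. A loss click only increases $S$. By induction, $S\ge\eta\ell/D$ at all times. Lemma 2.2(c) then gives $\ell(c)=\langle\ell\rangle_S\le D^2/\eta$. Lemma 2.2(a) for the gauge $\ell$ gives $F_i\le\langle F_i\rangle_\ell\,\ell=D\overline{F_i}\,\ell$. Hence $F_i(c)\le D^3\overline{F_i}/\eta$.

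For $n_i$ to reach $QL$, a credit click must occur while $r_i=2^{L-1}\omega_i$. Such clicks have rate at most $100mD^3/(\eta2^{L-1})$. Multiply by $\mathbb E[\tau]$ and sum over $i$. The probability that any such click occurs is at most
$$2\cdot10^4\,m^3D^2\kappa\,\Psi_0/(\eta^42^L).$$
Each of the two failure bounds is at most $L^22^{-L}$ times a fixed power of $mD\kappa/\eta$. For large enough $C_L$, each is below $0.01$. $\square$

*Proof of Lemma 5.6.* Fix a constraint $i$ and one of its epochs. Let $U$ and $N$ count its debit and credit clicks since the epoch began. Their integrated rates are $\hat U=\frac\beta{r_i}\int G_i(c)\,dt$ and $\hat N=\frac1{r_i}\int F_i(c)\,dt$. With $\theta:=\eta+\eta^2$, the process
$$\exp\Big(-\eta U+(1-e^{-\eta})\hat U+\theta N-(e^\theta-1)\hat N\Big)$$
is a non-negative local martingale that starts at 1. It exceeds $e^L$ with probability at most $e^{-L}$. There are at most $mL$ epochs in total, and $mLe^{-L}\le0.01$ for large enough $C_L$. Assume from now on that none of these processes exceeds $e^L$.

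We have $1-e^{-\eta}\ge\eta e^{-\eta}$ and $e^\theta-1\le\eta e^{3\eta}$. Also $U-N\le u_i\le L/\eta$. Taking logarithms and substituting $\beta=e^{5\eta}$, every initial part of the epoch satisfies
$$\eta e^{3\eta}\int\big(e^\eta G_i(c)-F_i(c)\big)\,dt\le r_i(2L-\eta^2N).$$
The right-hand side is always at most $2Lr_i$. For a completed epoch it equals $-5Lr_i$.

When the algorithm returns, every constraint has completed an epoch. If its current scale is $r_i$, then its last completed epoch had scale $r_i/2$. Summed over its epochs, the right-hand sides are therefore at most $2Lr_i-\frac52Lr_i<0$.

Let $\xi:=\int_0^\tau c\,dt$. On $\mathcal C$, gains are superadditive and losses are subadditive. Thus
$$F_i(\xi)\ge\int_0^\tau F_i(c)\,dt>e^\eta\int_0^\tau G_i(c)\,dt\ge e^\eta G_i(\xi).$$
Dividing by $\ell(\xi)$ gives the claim for $x=\pi(\xi)$. $\square$

## 6 Conclusion

Under pay-per-reward billing, a convex decision costs about $1/\epsilon^2$ clicks per variable and per unknown constraint, whatever the arms behind it. For concave objectives this holds with no logarithmic loss. It remains open whether the factor $\log\kappa$ in Theorem 3.2 can be moved to a lower-order term. We have also not treated the heavy-tailed rewards allowed in [1], or the running time when the integrals are approximated.

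# Supplementary Material

## A Proof of Lemma 2.2

We use two known facts. Marginals of log-concave functions are log-concave [20]. Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$; this is Grünbaum's inequality, in the form given in [21].

We also need a classical moment bound [22]:

> (∗) If $\xi$ has a log-concave density on an open convex set, and $U\ge0$ is concave on that set with $\mathbb E[U(\xi)]=1$, then $\mathbb E[U(\xi)^j]\le j!$ for all integers $j\ge1$.

To prove it, let $H(u):=\mathbb P[U(\xi)>u]$. This is a marginal of a log-concave function, and $H(0)=1$. Thus $\ln H(u)+u$ is concave and vanishes at 0. The functions $H$ and $e^{-u}$ both integrate to 1 on $[0,\infty)$. Hence there is a finite $u_0$ such that $H(u)-e^{-u}$ is non-negative before $u_0$ and non-positive after it. Therefore
$$\mathbb E[U^j]-j!=\int_0^\infty j\,(u^{j-1}-u_0^{j-1})\,(H(u)-e^{-u})\,du\le0.$$

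*Part (a).* By (∗), $\langle e^{sU}\rangle_S\le1/(1-s)$ for $0\le s<1$. For $s\le\frac12$, this is at most $e^{s+s^2}$. For $s\le0$, we have $e^{sU}\le1+sU+s^2U^2/2$, so $\langle e^{sU}\rangle_S\le1+s+s^2\le e^{s+s^2}$. The first bound also shows that $S-sU$ is a gauge for every $s\in[0,1)$. Gauges are non-negative, so $U\le S$. Finally, $\langle f\rangle_S\le f(c)$ by Jensen's inequality.

*Part (b).* By convexity, there is an affine function $a\le g/g(c)$ on $\mathcal C$ with $a(c)=1$. Its positive part satisfies $\langle a_+\rangle_S\ge\langle a\rangle_S=1$. Hence $U:=a_+/\langle a_+\rangle_S$ has mean 1, and $0\le U\le g/g(c)$.

By Grünbaum's inequality, the event $\{a>0\}$ has probability $p\ge1/e$. Conditioned on this event, the density is log-concave, and $pU$ is affine with mean 1. By (∗), $\langle U^2\rangle_S\le2/p\le2e$. It follows that
$$\langle e^{-sg/g(c)}\rangle_S\le\langle e^{-sU}\rangle_S\le1-s+es^2\le e^{-s+3s^2}.$$

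*Part (c).* Under $\langle\cdot\rangle_S$, and given $x$, the variable $hS(x)$ has a Gamma distribution with shape $D$ and scale 1. So $\langle S\rangle_S=D$. Let $\lambda:=D/\langle S'\rangle_S$. By Eq. (1) and Jensen's inequality, $\Phi(\lambda S')-\Phi(S)\ge\langle S-\lambda S'\rangle_S=0$. Since $\Phi(\lambda S')=\Phi(S')-D\ln\lambda$, the claim follows. $\square$

## B Amplifying the confidence

*Proof of Theorem 3.1.* Let $\theta:=\epsilon/6$. To estimate $F(x)$, expose the arms at rates $f_k(x)$, and divide $N$ by the time of the $N$-th click. This time is a sum of $N$ independent exponential variables. By the Chernoff bound, $N=O(\log(2/p)/\theta^2)$ gives an estimate $\hat F\in(1\pm\theta)F(x)$, except with probability $p$.

A *trial* is a run of PPR-Max with accuracy $\theta/10$, followed by such an estimate. By Theorem 5.3 and Markov's inequality, its point satisfies $F(x)\ge(1-\theta)v$ with probability at least $0.9$.

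First run $O(\log(1/\delta))$ trials with $p=0.1$, and let $\hat v$ be the median of their estimates. By Hoeffding's inequality, $\hat v\in[(1-2\theta)v,(1+\theta)v]$, except with probability $\delta/3$. Then run up to $T:=\lceil\ln(3/\delta)\rceil$ further trials with $p=\delta/(10T)$. Return the first point with $\hat F\ge(1-3\theta)\hat v$, or an arbitrary point if there is none.

Suppose that $\hat v$ is in the stated interval. Each further trial is then accepted with probability at least $0.8$, so all are rejected with probability at most $\delta/3$. Except with probability $\delta/10$, all their estimates are accurate. In that case an accepted point satisfies
$$F(x)\ge\frac{(1-3\theta)(1-2\theta)}{1+\theta}\,v\ge(1-\epsilon)v.$$
The first stage has expected cost $O(d\log(1/\delta)/\epsilon^2)$. The expected number of further trials is at most $\frac54+T\delta/3=O(1)$, and each has expected cost $O((d+\log(1/\delta))/\epsilon^2)$. $\square$

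*Proof of Theorem 3.2.* In rounds $t=1,2,\dots$, run PPR-Feas. If it returns $x$, test each constraint $i$ as follows. Run two exposures, at rates $f_{ik}(x)$ and $g_{ik}(x)$, until they produce $\lceil50\eta^{-2}\ln(m2^t/\delta)\rceil$ clicks in total. The test passes if at least a $\frac12+\frac\eta{10}$ fraction of the clicks come from the first exposure. Return $x$ if all $m$ tests pass.

Each click comes from the first exposure independently, with probability $F_i(x)/(F_i(x)+G_i(x))$. This is at most $\frac12$ if the constraint is violated, and at least $\frac12+\frac\eta5$ if $F_i(x)>e^\eta G_i(x)$. In either case, Hoeffding's inequality bounds the error of the test by $\delta2^{-t}/m$. So an infeasible point is returned with probability at most $\delta$.

By Theorem 5.7, each round is the last with probability at least $0.95\cdot0.75>\frac12$. Summing the costs of the rounds against this geometric tail gives the stated bound. $\square$

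## C Proof of Theorem 3.3

We use Bernoulli arms. In the *base instance* all means are $\frac12$. *Instance $k$* raises the mean of arm $k$ to $(1+a)/2$, where $a\in\{4\epsilon,8\epsilon\}$. Every pull costs at least $\frac12$.

Let $N_k$ be the expected number of pulls of arm $k$ in the base instance, and let $\mathrm{kl}$ denote binary relative entropy. Suppose that an event determined by the run has probability $p$ in the base instance and $p'$ in instance $k$. The change-of-measure inequality [23, Lemma 1] states that $N_k\,\mathrm{kl}(\frac12,\frac{1+a}2)\ge\mathrm{kl}(p,p')$. Since $\mathrm{kl}(\frac12,\frac{1+a}2)\le a^2$, for $\delta'\le\frac15$ we get
$$p\le\tfrac12\ \text{ and }\ p'\ge1-\delta'\quad\Longrightarrow\quad N_k\ge\frac{1}{2a^2}\ln\frac1{4\delta'}.\tag{6}$$

*Concave objectives.* Let $\mathcal X$ be the open simplex on $d+1$ arms, let $F(x)=\sum_kw_kx_k$, and let $a=8\epsilon$. In instance $k$, a $(1-\epsilon)$-optimal point has $x_k>\frac12$. The events $\{x_k>\frac12\}$ are disjoint, so at least $d$ of them have base probability at most $\frac12$. Summing Eq. (6) over these arms gives expected cost $\Omega(d\log(1/\delta)/\epsilon^2)$ in the base instance.

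*Constraints, the term in $d$.* Use the same instances, with $m$ copies of the constraint $2F(x)>1+4\epsilon$. In instance $k$, the feasible points are those with $x_k>\frac12$. The margin holds whenever $x_k>\frac34$, so Assumption 2.1 holds with $\kappa=6$ and any $x^*$ with $x_k^*=0.9$.

Suppose that the expected cost is at most $B$ in every instance $k$. Halt the algorithm if it exceeds $20B$ pulls. By Markov's inequality, it still succeeds in each instance $k$ with probability at least $\frac45$. Run the halted algorithm on the base instance. Among the at least $d$ arms with $\mathbb P[x_k>\frac12]\le\frac12$, one has $N_k\le20B/d$. Eq. (6) with $\delta'=\frac15$ gives $B=\Omega(d/\epsilon^2)$.

*Constraints, the term in $m$.* Let $\mathcal X=(1-3\epsilon,1+3\epsilon)\times(0,1)^{d-1}$ and $a=4\epsilon$. Take $\lfloor m/2\rfloor$ constraints of each of the forms
$$(1+4\epsilon)x_1>2w_k\qquad\text{and}\qquad1+4\epsilon>2w_kx_1,$$
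each with its own arm. Repeat one constraint if $m$ is odd.

Raising an arm of the first kind forces $x_1>1$, and the margin then holds for $x_1\in(1+\epsilon,1+2\epsilon)$. Raising an arm of the second kind forces $x_1<1$, and the margin then holds for $x_1\in(1-2\epsilon,1-\epsilon)$. Thus all these instances, and the base instance, satisfy Assumption 2.1 with $\kappa=6$. One of the events $\{x_1>1\}$ and $\{x_1<1\}$ has base probability at most $\frac12$. Summing Eq. (6) over the $\lfloor m/2\rfloor$ arms of the corresponding kind gives expected cost $\Omega(m\log(1/\delta)/\epsilon^2)$.

The larger of the last two bounds is at least half of their sum, which completes the proof. $\square$
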